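# Optimal Robustness at Exponential Capacity in Threshold Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attractor memory needs many attractors, and each needs a large region of attraction. We determine when the two demands are compatible in symmetric threshold-linear networks with $n$ neurons. Suppose every memory must attract a Euclidean ball whose radius is $\rho$ times the largest memory norm. The maximum number of memories is then $2^{\Theta(n)}$ for each fixed $\rho\in(0,1/\sqrt2)$, exactly $n$ for $\rho=1/\sqrt2$, and one for $\rho>1/\sqrt2$. The networks with exponential capacity have $O(n)$ synapses and retrieve at a rate independent of $n$, and we find all of their equilibria. They use self-connections and weights of both signs, and their memories are fixed by a code. In contrast, networks whose two inhibitory weights are prescribed by an undirected graph, such as chain-structured networks, have at most $n^{O(\log n)}$ such memories for fixed $\rho$.

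## I. Introduction

An associative memory recovers a stored item from a damaged cue. A standard model represents each item by an attractor of a recurrent network [1], so that the tolerable damage is set by the region of attraction (ROA). He and Li [2] take the network to be a symmetric threshold-linear network (TLN), fix it before learning, and certify retrieval by placing Euclidean balls inside its ROAs. Their chain-structured network has $n-1$ attractors on $n$ neurons. This raises the question of how many attractors any such network can offer at a given radius.

Previous work obtains large capacity in several ways. Binary Hopfield networks can protect $2^{\Theta(\sqrt n)}$ states against random noise [3]. The closest earlier result is that of Chaudhuri and Fiete [4], whose binary expander networks protect $2^{\Omega(n)}$ states against flips of a small fixed fraction of the input neurons. Dense associative memories with pairwise synapses use one hidden neuron per memory [5], or reach a capacity exponential in the number of hidden neurons [6]. Gradient flows have also been used as decoders [7]. However, these works do not identify the largest radius compatible with exponential capacity when arbitrary real-valued noise acts on every neuron.

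We find this radius. For symmetric TLNs, capacity stays exponential at every fixed relative radius below $1/\sqrt2$, beyond which two memories cannot coexist (Theorem 3). Giving up an arbitrarily small part of the radius of a winner-take-all network therefore raises the number of memories from $n$ to $2^{\Omega(n)}$. Our networks also complete a memory from any small prescribed fraction of its pattern. Their only other attractor is a single rejection state (Theorem 1). Replacing the chain of [2] by another undirected graph cannot achieve this: the logarithm of the capacity is then of order $\rho^{-2}$, up to logarithmic factors (Theorem 2). As in [2], the attractors are latent states fixed in advance. We do not claim to store exponentially many arbitrary patterns.

Section II gives the definitions and the packing bound. Section III builds a local energy function whose gradient decodes a code up to nearly half its Euclidean distance. Section IV realizes this function as a TLN and proves the three theorems.

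Several ingredients are borrowed. We use the locally testable codes of [8], [9], a smooth version of expander decoding [10], [11], and distance amplification with majority voting [12], [13]. We approximate by sampling ridge functions as in [14], and we realize an energy with fast hidden neurons as in [5].

**Notation:** $\mathbb S^n$ is the set of real symmetric matrices, and $[\cdot]_+$ is the entrywise positive part. We write $\|\cdot\|$ for the Euclidean and operator norms, and $DF$ for the Jacobian of $F$. The sum of the $m$ largest absolute entries of $\eta$ is $|\eta|_m$. This norm is monotone in the absolute values of the entries, and $|\eta|_m\le\sqrt m\,\|\eta\|$.

## II. Threshold Linear Networks

We study
$$\dot x=-x+[v]_+,\qquad v:=Wx+\theta,\qquad W\in\mathbb S^n. \tag{1}$$
An *attractor* is a locally asymptotically stable equilibrium. Its ROA is the set of initial states in $\mathbb R^n$ whose trajectories converge to it.

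**Definition 1.** A set $\mathcal M$ of attractors is *$\rho$-robust* if the ROA of each $x^*\in\mathcal M$ contains the open ball of radius $\rho R$ about $x^*$, where $R=\max_{x\in\mathcal M}\|x\|$. Let $M(n,\rho)$ be the largest size of a $\rho$-robust set over all networks (1).

**Definition 2.** Fix $\epsilon\in(0,1)$, $\delta>0$ and $\theta_0>0$. The *graph-based TLN* of an undirected graph has $\theta=\theta_0\mathbf 1$ and $W_{ii}=0$, with $W_{ij}=-1+\epsilon$ on edges and $W_{ij}=-1-\delta$ on non-edges. Let $M_G(n,\rho)$ be the corresponding maximum over all graphs on $n$ vertices.

The network of [2] is the graph-based TLN of a path. We use the standard energy [15]
$$V(x)=\tfrac12x^\top(I-W)x-\theta^\top x .$$

**Lemma 1.** *The orthant $\mathbb R^n_{\ge0}$ is forward invariant, and $\dot V\le-\|\dot x\|^2$ on it. If $V$ is coercive on the orthant and there are finitely many equilibria, then every trajectory in $\mathbb R^n$ converges to an equilibrium.*

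*Proof.* Invariance follows from $\dot x\ge-x$. For $x\ge0$ we have $\dot V=\sum_i(x_i-v_i)([v_i]_+-x_i)\le-\|\dot x\|^2$.

For an arbitrary trajectory, put $u=[v]_+$. Since $\dot v=-v+Wu+\theta$, we have $\frac{d}{dt}V(u)=-\|\dot u\|^2$ almost everywhere. Thus $u$ is bounded, and so is $x$. By LaSalle's principle, $u$ is constant along each orbit in the $\omega$-limit set. A bounded entire solution of $\dot x=-x+u$ with constant $u$ is constant. The $\omega$-limit set is therefore a connected set of equilibria, hence a point. ∎

**Proposition 1.** *We have $M(n,\rho)\le2^n$ for all $\rho>0$, $M(n,1/\sqrt2)\le n$, and $M(n,\rho)=1$ for $\rho>1/\sqrt2$.*

*Proof.* The equilibria with a given support form a convex set, so each support carries at most one attractor. Distinct members $x,x'$ of a $\rho$-robust set are nonnegative and have disjoint balls. Hence
$$4\rho^2R^2\le\|x-x'\|^2\le2R^2-2x^\top x'\le2R^2 .$$
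This is impossible for $\rho>1/\sqrt2$. For $\rho=1/\sqrt2$, it forces the members to be nonzero and orthogonal. Finally, $W=0$ gives one global attractor. ∎

## III. Code and Energy Function

Fix $\gamma\in(0,1/5)$ and put $\kappa=\gamma/20$. In this section and Section IV-A, $c$ and $C$ denote positive constants that may change between lines. They may depend on $\gamma$ and on parameters already fixed. They never depend on the code length $N$ or on parameters chosen later.

### A. Base code and its decoder

Given a $d$-regular multigraph and a code $\mathcal B_0\subseteq\{0,1\}^d$, the *Tanner code* consists of the binary edge labelings that show a word of $\mathcal B_0$ at every vertex, in a fixed ordering of its edges. We use the following result of Dinur, Evra, Livne, Lubotzky and Mozes [8], in the Tanner form given by Leverrier and Zémor [9].

**Proposition 2** ([8], [9]). *There is $\delta_0\in(0,1)$ with the following property. For every $\lambda>0$ there are an integer $d$, a linear code $\mathcal B_0\subseteq\{0,1\}^d$ of distance at least $\delta_0d$, a constant $\tau>0$, and an infinite family of $d$-regular multigraphs whose consecutive sizes have bounded ratio, such that:*

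1. *All adjacency eigenvalues other than the top one have modulus at most $\lambda d$.*
2. *The Tanner code has rate at least $\tau$.*
3. *A labeling at Hamming distance $s$ from the Tanner code violates at least $\tau s$ vertex constraints.*

In the notation of [9], the graph is $\mathcal G_0^{\square}$, its vertex set is $\mathrm{PSL}_2(q^i)$, and $\mathcal B_0=C_A\otimes C_B$.

Take $K_0=8/\delta_0$ and $\lambda=1/(4K_0)$. We record the bit of each edge on both of its half-edges. Let $N$ be the number of half-edges, and let $S$ be the permutation matrix that exchanges the two halves of each edge. For $X\in\mathbb R^N$, let $X_g\in\mathbb R^d$ be its restriction to the vertex $g$. The code becomes
$$\mathcal B=\{b\in\{0,1\}^N: Sb=b,\ b_g\in\mathcal B_0\text{ for all }g\},\qquad|\mathcal B|\ge2^{cN}.$$

We now define a smooth decoder and a smooth test. For $s\in\mathcal B_0$, let $\ell_s$ be the affine function that equals $\|\cdot-s\|_1/d$ on $[0,1]^d$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $\delta_0/4$, equals $0$ from $\delta_0/2$ on, and has $|\chi'|\le K_0$. Put
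$$\Psi(X)_g=\sum_{s\in\mathcal B_0}\chi(\ell_s(X_g))\,s,\qquad G(X)=\Psi(SX),$$
$$T(X)=\|X-SX\|^2+\sum_g\prod_{s\in\mathcal B_0}\|X_g-s\|^2 .$$
On the unit cube, at most one $s$ has $\ell_s(X_g)<\delta_0/2$. Thus $G$ maps $[0,1]^N$ to itself and fixes every word of $\mathcal B$.

**Lemma 2.** *There is $r>0$, independent of $N$, such that*
$$\|DG^t(X)\|\le K_02^{1-t}$$
*for all integers $t\ge1$ and all $X\in[0,1]^N$ within distance $r\sqrt N$ of $\mathcal B$. Moreover, $T(X)\ge c\operatorname{dist}(X,\mathcal B)^2$ for all $X$.*

*Proof.* Choose $r$ with $16K_0^2r^2/\delta_0^2\le\lambda$. Fix $b\in\mathcal B$ and use induction on $t$, over the convex set of cube points within $r\sqrt N$ of $b$. The induction hypothesis gives $\|G^j(X)-b\|\le K_0r\sqrt N$ for $0\le j<t$.

Call a vertex $g$ *bad* at step $j$ if $\ell_{b_g}((SG^j(X))_g)>\delta_0/4$. A bad vertex contributes more than $d\delta_0^2/16$ to $\|SG^j(X)-b\|^2$. Hence at most a fraction $\lambda$ of the vertices are bad.

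The block of $D\Psi$ vanishes at a good vertex, and its entries have modulus at most $K_0/d$ at a bad one. Let $P_j$ be the orthogonal projection that averages over each bad vertex of step $j$ and is zero elsewhere. Then $DG^t$ is bounded entrywise in modulus by $K_0^tP_{t-1}S\cdots P_0S$.

The norm of $P_{j+1}SP_j$ is the norm of the normalized adjacency matrix restricted to the two bad sets. The top eigenvector contributes at most $\lambda$ to it, and the other eigenvectors together contribute at most $\lambda$. Therefore $\|DG^t\|\le K_0^t(2\lambda)^{t-1}=K_02^{1-t}$.

For the second claim, replace each $X_g$ by a nearest word of $\mathcal B_0$ to obtain $b'$. All other factors of the product at $g$ are at least $1/4$, so
$$\|X-b'\|^2+\|b'-Sb'\|^2\le CT(X).$$
Changing one half of each inconsistent edge of $b'$ gives an edge labeling with at most $CT(X)$ violated vertices. Item 3 of Proposition 2 completes the proof. ∎

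### B. Memory patterns and a local energy

Choose a second regular graph, on the vertex set $\{1,\dots,N\}$, whose normalized nontrivial eigenvalues have modulus at most $r\gamma/2$. Such graphs exist for all large $N$ with a degree $d_1$ independent of $N$ [16]. Write $\Gamma(i)$ for the neighbors of $i$, and put $q=2^{d_1}$.

We use $N$ blocks of $q$ coordinates, where block $i$ is indexed by $s\in\{0,1\}^{\Gamma(i)}$. Define
$$\operatorname{Enc}(X)_{i,s}=\prod_{j\in\Gamma(i)}\bigl(s_jX_j+(1-s_j)(1-X_j)\bigr),\qquad\mathcal C=\operatorname{Enc}(\mathcal B).$$
Each *pattern* $\xi\in\mathcal C$ is binary with a single one in each block, and $|\mathcal C|=|\mathcal B|$.

To decode $y\in\mathbb R^{qN}$, let block $i$ vote on each bit $j\in\Gamma(i)$. Its vote is
$$\max_{s_j=1}y_{i,s}-\max_{s_j=0}y_{i,s},$$
clipped to $[-1,1]$ and then mollified with uniform error at most $\gamma/4$. Let $\operatorname{Dec}(y)_j$ be a fixed smooth monotone function of the average vote on $j$, equal to $0$ up to $-\gamma/4$ and to $1$ from $\gamma/4$ on. Then $\|D\operatorname{Dec}\|\le C$ everywhere, and $\|D\operatorname{Enc}\|\le C$ on the cube.

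Given $K>2$, choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(s)=s$ for $|s|\le K$, with $|\varphi'|\le1$, and with $\varphi(s)$ between $0$ and $s$. Applying $\varphi$ entrywise, set
$$\tilde y=\varphi(y),\qquad X=G^t\circ\operatorname{Dec},\qquad F=\operatorname{Enc}\circ X,$$
$$E_0(y)=\tfrac12\|y\|^2-\tfrac12\|\tilde y\|^2+\tfrac12\|\tilde y-F(\tilde y)\|^2+T(X(\tilde y)). \tag{2}$$

**Lemma 3.** *There are $t$, $K$ and $\mu>0$, independent of $N$, such that $E_0$ vanishes on $\mathcal C$, $E_0\ge2\mu\operatorname{dist}(\cdot,\mathcal C)^2$, and*
$$\|\nabla E_0(\xi+e)-e\|\le\tfrac\kappa2\|e\|\quad\text{whenever }\xi\in\mathcal C,\ |e|_{2N}\le(1-\gamma)N .$$

*Proof.* Let $\xi=\operatorname{Enc}(b)$, and let $\Omega$ be the convex set of points $y=\xi+e$ with $|e|_{2N}\le(1-\gamma)N$. For $y\in\Omega$, let $f_i$ be the sum of the two largest absolute entries of $e$ in block $i$, truncated at $2$. The mean of $f$ is at most $1-\gamma$, and its variance is at most $1$.

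The vote of block $i$ on bit $j$, multiplied by $2b_j-1$, is at least $1-f_i-\gamma/4$. So $\operatorname{Dec}(y)_j=b_j$ unless the average of $f$ over $\Gamma(j)$ exceeds $1-\gamma/2$. By the eigenvalue bound, these averages have variance at most $(r\gamma/2)^2$. Chebyshev's inequality leaves at most $r^2N$ exceptional bits. Hence $\|\operatorname{Dec}(y)-b\|\le r\sqrt N$ on $\Omega$. Also $\operatorname{Dec}(\xi)=b$, so $X(\xi)=b$, $F(\xi)=\xi$ and $E_0(\xi)=0$.

Lemma 2 now gives $\|DX\|,\|DF\|\le C2^{-t}$ on $\Omega$. Since $|\tilde y-\xi|\le|e|$ entrywise, $\tilde y\in\Omega$. Let $J=D\varphi(y)$, and evaluate $X$ and $F$ at $\tilde y$. Then
$$\nabla E_0(y)=y-JF+J\bigl(DX^\top\nabla T(X)-DF^\top(\tilde y-F)\bigr).$$
We have $\|F-\xi\|\le C2^{-t}\|e\|$. We also have $\|\nabla T(X)\|\le C\|e\|$, because $\nabla T$ is $C$-Lipschitz on the cube and vanishes at $b$. An entry of $J\xi-\xi$ is nonzero only where $y$ exceeds $K$ in modulus, so $\|J\xi-\xi\|\le2\|e\|/(K-1)$. Thus
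$$\|\nabla E_0(y)-e\|\le\Bigl(C2^{-t}+\frac2{K-1}\Bigr)\|e\| ,$$
and we choose $t$ and $K$ large.

For arbitrary $y$, we have $\|y\|^2-\|\tilde y\|^2\ge\|y-\tilde y\|^2$ and
$$\operatorname{dist}(y,\mathcal C)\le\|y-\tilde y\|+\|\tilde y-F\|+C\operatorname{dist}(X,\mathcal B).$$
The lower bound follows from (2) and Lemma 2. ∎

### C. Approximation by rectifiers

A Euclidean perturbation can be very large on a few coordinates. We therefore need an approximation that holds on the whole space. Let $\mathcal Q_m$ be the linear span of the quadratic polynomials on $\mathbb R^m$ and of the functions $[\ell]_+^2$, where $\ell$ is affine and has no zero on $\{0,1\}^m$.

**Lemma 4.** *For $f\in C_c^\infty(\mathbb R^m)$ and $\beta>0$, there is $g\in\mathcal Q_m$ such that $\nabla(f-g)$ is $\beta$-Lipschitz on $\mathbb R^m$, and both $f-g$ and $\nabla(f-g)$ vanish on $\{0,1\}^m$.*

*Proof.* Assume $f\ne0$. Fourier inversion in polar coordinates gives $f(y)=\int_{\|\omega\|=1}h_\omega(\omega^\top y)\,d\omega$, where
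$$h_\omega(s)=c_m\int_{\mathbb R}|u|^{m-1}\hat f(u\omega)e^{ius}\,du$$
is real. The function $u^3|u|^{m-1}\hat f(u\omega)$ is $C^2$ in $u$ and decays rapidly, as do its first two derivatives. Hence $|h_\omega'''(s)|\le C/(1+s^2)$, uniformly in $\omega$. Also $h_\omega''(s)\to0$ as $s\to-\infty$. Therefore
$$\nabla^2f(y)=\iint_{\omega^\top y>s}\omega\omega^\top h_\omega'''(s)\,ds\,d\omega .$$

Let $Z=\iint|h'''|$. Sample $(\omega_j,s_j)$ independently with density $|h'''|/Z$, and put
$$g_k(y)=\frac Z{2k}\sum_{j=1}^k\operatorname{sign}\bigl(h_{\omega_j}'''(s_j)\bigr)\,[\omega_j^\top y-s_j]_+^2 .$$
Almost surely $g_k\in\mathcal Q_m$. The sets $\{(\omega,s):\omega^\top y>s\}$ are half-spaces, so they form a Vapnik–Chervonenkis class. By the uniform law of large numbers [17], almost surely $\nabla^2g_k\to\nabla^2f$ in $L^\infty(\mathbb R^m)$. After adding affine functions to the $g_k$, we see that $f$ lies in the closure of $\mathcal Q_m$ for the norm $|g(0)|+\|\nabla g(0)\|+\operatorname{Lip}(\nabla g)$.

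Let $\mathcal J$ record the values and gradients on $\{0,1\}^m$. It is a continuous linear map into a finite-dimensional space. Thus $\mathcal J(\mathcal Q_m)$ is closed and contains $\mathcal Jf$, and there is a bounded linear right inverse $\mathcal R:\mathcal J(\mathcal Q_m)\to\mathcal Q_m$. For $k$ large, $g=g_k+\mathcal R\mathcal J(f-g_k)$ has the required properties. ∎

**Proposition 3.** *There is a function*
$$E(y)=\tfrac12y^\top Qy+l^\top y+l_0-\tfrac12\|[By+b]_+\|^2 \tag{3}$$
*that vanishes on $\mathcal C$ and satisfies*
$$E\ge\mu\operatorname{dist}(\cdot,\mathcal C)^2, \tag{4}$$
$$\|\nabla E(\xi+e)-e\|\le\kappa\|e\|\quad\text{for }\xi\in\mathcal C,\ |e|_{2N}\le(1-\gamma)N. \tag{5}$$
*The matrix $B$ has $O(N)$ rows. Both $Q=Q^\top$ and $B$ have bounded norm and boundedly many nonzero entries in each row and column. Also $\|l\|^2+\|b\|^2+|l_0|=O(N)$, and no entry of $B\xi+b$ is zero for $\xi\in\mathcal C$.*

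*Proof.* The function $E_0(y)-\frac12\|y\|^2$ is a sum of $O(N)$ smooth functions, each of boundedly many coordinates of $\tilde y$. Each coordinate occurs in boundedly many terms. Since $t$ and both graph degrees are fixed, the terms come from a finite list that does not depend on $N$.

Write each term as $f=\sum_Af_A$, where $A$ ranges over the subsets of its variables and
$$f_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(\tilde y_{A'},0).$$
The function $f_\emptyset$ is constant. For $A\neq\emptyset$, $f_A$ vanishes whenever $\tilde y_j=0$ for some $j\in A$. As a function of $y_A$, it is therefore smooth and compactly supported.

Replace each such $f_A$ by its approximation from Lemma 4, and call the resulting function $E$. Then $\nabla(E-E_0)$ is $C\beta$-Lipschitz, and $E-E_0$ vanishes to first order on $\mathcal C$. For small $\beta$, Lemma 3 gives (4) and (5).

The identity $[\ell]_+^2=\ell^2-[-\ell]_+^2$ makes every rectifier coefficient negative, which gives the form (3). The remaining claims follow from the finite list and the definition of $\mathcal Q_m$. ∎

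From now on, we translate both $E$ and $\mathcal C$ by $\frac{\gamma}{2\sqrt q}\mathbf 1$. Proposition 3 still holds. Every pattern now has positive entries, lies within $\gamma\sqrt N/2$ of a binary vector with $N$ ones, and has norm at most $2\sqrt N$.

### D. Rejection gate

The function $E$ may have local minima far from $\mathcal C$. By (4), their energy is of order at least $N$. We remove them with one more variable, which shrinks every high-energy state toward zero.

For $a\in\mathbb R$, put
$$H(y,a)=\tfrac12y^\top Qy+a\,l^\top y+a^2l_0-\tfrac12\|[By+ab]_+\|^2 .$$
This function is $C^1$ and positively homogeneous of degree two. For $a>0$,
$$H(y,a)=a^2E(y/a)\ge\mu\operatorname{dist}(y,a\mathcal C)^2. \tag{6}$$
By continuity, $H(y,0)\ge\mu\|y\|^2$. Also $|H(y,a)-H(y,0)|\le C(\sqrt N|a|\|y\|+Na^2)$. Hence there is a constant $C_1$ with
$$H(y,a)\ge\tfrac\mu2\|y\|^2-C_1Na^2. \tag{7}$$

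Let $\Delta=\mu N/16$, and define the continuous function
$$k(a)=\begin{cases}(2C_1+\mu)Na/\Delta,&a\le0,\\ a,&0\le a\le\frac14,\\ \frac12-a,&\frac14\le a\le\frac34,\\ a-1,&a\ge\frac34.\end{cases}$$
For a large constant $L$, put $\Lambda=L\sqrt N$. The gated energy of $p=(y,z)\in\mathbb R^{qN+1}$ is
$$\Phi(p)=H(y,a)+\Delta\int_0^ak(s)\,ds,\qquad a=1-z/\Lambda. \tag{8}$$
It again has the form (3) with the same size and norm bounds, although $z$ may be coupled to all other variables. In particular, $\nabla\Phi$ is $C$-Lipschitz. Let $\mathcal P$ consist of the points
$$p^\circ=(0,\Lambda),\qquad p_\xi=(\xi,0),\qquad p_\xi^\dagger=(\xi/2,\Lambda/2)\qquad(\xi\in\mathcal C).$$

**Lemma 5.** *For $L$ large enough, the following hold.*

1. *$\nabla\Phi$ vanishes on $\mathcal P$, and $\Phi$ is coercive on the orthant.*
2. *If $a\le1/4$, then $\nabla\Phi(p)^\top(p-p^\circ)\ge c\|p-p^\circ\|^2$.*
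3. *If $\|p-p_\xi\|\le3\sqrt N$ and $|y-\xi|_{2N}\le(1-2\gamma)N$, then*
$$\nabla\Phi(p)^\top(p-p_\xi)\ge c\|p-p_\xi\|^2,\qquad\|\nabla_y\Phi(p)-(y-\xi)\|\le3\kappa\|p-p_\xi\| .$$
4. *For all $p$ and all $\nu\in(0,1)$, $\operatorname{dist}(p,\mathcal P)\le C\nu^{-2}\,\|p-[p-\nu^2\nabla\Phi(p)]_+\|$.*

*Proof.* (1) By (6) and homogeneity, $\nabla H(a\xi,a)=0$ for $a\ge0$. Also $k$ vanishes at $0$, $\frac12$ and $1$. Coercivity follows from (6) for $0<a\le1$ and from (7) for $a\le0$.

(2) Euler's identity gives
$$\nabla\Phi(p)^\top(p-p^\circ)=2H+\Delta ak(a). \tag{9}$$
For $a\le0$, this is at least $\mu(\|y\|^2+Na^2)$. For $0<a\le\frac14$, it is at least $2\mu\operatorname{dist}(y,a\mathcal C)^2+\Delta a^2$. Both bounds are at least $c(\|y\|^2+\Lambda^2a^2)$.

(3) Put $e=y-a\xi$. We have $|1-a|\le3/L$ and $\|e-(y-\xi)\|\le2|z|/L$. For $L$ large, $|e/a|_{2N}\le(1-\gamma)N$. Then (5) gives
$$\|\nabla_yH-e\|\le\kappa\|e\|,\qquad0\le H\le\|e\|^2. \tag{10}$$
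The second claim follows once $L\ge2/\kappa$. For the first, use $a\,\partial_aH=2H-y^\top\nabla_yH$ to obtain
$$\nabla\Phi^\top(p-p_\xi)=e^\top\nabla_yH+\frac{a-1}a\bigl(2H-e^\top\nabla_yH\bigr)+\Delta(a-1)^2 .$$
For $L$ large, this is at least $\frac12\|e\|^2+\mu z^2/(16L^2)$. We now fix $L$, and the claim follows.

(4) Put $\bar p=[p-\nu^2\nabla\Phi(p)]_+$ and $\zeta=\nu^{-2}(p-\bar p)+\nabla\Phi(\bar p)-\nabla\Phi(p)$. The variational inequality for projection onto the orthant gives
$$\nabla\Phi(\bar p)^\top(\bar p-p')\le\|\zeta\|\,\|\bar p-p'\|\quad\text{for all }p'\ge0. \tag{11}$$
It suffices to prove $\operatorname{dist}(\bar p,\mathcal P)\le C\|\zeta\|$. Write $\bar p=(y,z)$, so that $a\le1$. If $a\le\frac14$, use item 2 and (11) with $p'=p^\circ$. Otherwise, let $a\xi$ be a point of $a\mathcal C$ nearest to $y$, and put $e=y-a\xi$. There are two cases.

(a) Suppose $\|e\|>a\sqrt N/4$. Since $k(a)\ge-a$, the right side of (9) is at least
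$$2\mu\|e\|^2-\Delta a^2\ge\mu\|e\|^2\ge c\|\bar p-p^\circ\|^2 .$$
Again (11) with $p'=p^\circ$ gives the bound.

(b) Suppose $\|e\|\le a\sqrt N/4$. Then $|e/a|_{2N}\le(1-\gamma)N$, so (10) holds. Taking $p'=(a\xi,z)$ in (11) gives $\|e\|\le2\|\zeta\|$. If $z=0$, then $p'=p_\xi$ and we are done.

If $z>0$, varying $z$ in both directions in (11) gives $|\partial_z\Phi(\bar p)|\le\|\zeta\|$. Since $\partial_z\Phi(p')=-\Delta k(a)/\Lambda$ and $\nabla\Phi$ is Lipschitz, $\sqrt N|k(a)|\le C\|\zeta\|$. Finally, $|k(a)|=\operatorname{dist}(a,\{0,\frac12,1\})$, so $\operatorname{dist}(p',\mathcal P)\le C\|\zeta\|$. ∎

## IV. Region of Attraction Analysis

We first turn $\Phi$ into a network and certify its ROAs. We then bound what graph-based networks can achieve, and combine the results.

### A. ROA certification at exponential capacity

**Theorem 1** (Near-optimal ROAs). *For every $\gamma\in(0,1/5)$ there are $c,C>0$ such that the following holds for all sufficiently large $n$. There are an integer $N\ge cn$, a network (1) with $\|W\|\le2$ and at most $Cn$ nonzero weights, and a set $\mathcal M$ of at least $2^{cn}$ attractors, with these properties.*

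1. *Each $x^*\in\mathcal M$ lies within $\gamma\sqrt N$ of a binary vector with $N$ ones.*
2. *If $x^*\in\mathcal M$ and $x(0)=x^*+\eta$ with*
$$|\eta|_{2N}\le(1-3\gamma)N,\qquad\|\eta\|\le2\sqrt N, \tag{12}$$
*then $\|x(t)-x^*\|\le Ce^{-ct}\|\eta\|$ for all $t\ge0$.*
3. *The equilibrium set $\mathcal E$ consists of $\mathcal M$, one further attractor $x^\circ$, and $|\mathcal M|$ unstable hyperbolic equilibria. At every state, $\|\dot x\|\ge c\operatorname{dist}(x,\mathcal E)$.*
4. *Every trajectory converges to an equilibrium, and almost every trajectory converges to an attractor.*

*Proof.* In this proof, $Q,l,l_0,B,b$ denote the coefficients of $\Phi$ in the form (3). For a small constant $\nu>0$, take $x=(p,h)$ and
$$W=\begin{bmatrix}I-\nu^2Q&\nu B^\top\\ \nu B&0\end{bmatrix},\qquad\theta=\begin{bmatrix}-\nu^2l\\ \nu b\end{bmatrix}.$$
This network has at most $CN$ neurons and nonzero weights, and $\|W\|\le2$ for small $\nu$. Consecutive available lengths $N$ have bounded ratio, so one with $N\ge cn$ fits into $n$ neurons. We pad with disconnected neurons of bias $-1$. They decay to zero and affect none of the claims.

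With $w=h-\nu[Bp+b]_+$, the dynamics are
$$\dot p=-p+[\,p-\nu^2\nabla\Phi(p)+\nu B^\top w\,]_+,\qquad\dot h=-w. \tag{13}$$
Call $(p,\nu[Bp+b]_+)$ the *lift* of $p$. Let $\mathcal M$ consist of the lifts of the points $p_\xi$, and let $x^\circ$ be the lift of $p^\circ$. The hidden part of a memory has norm at most $C\nu\sqrt N$, which gives item 1 for small $\nu$.

*Retrieval.* Put $\varrho=\|p-p_\xi\|$ and $m=\|[-p]_+\|$. The inequalities below hold almost everywhere, as long as $p$ satisfies the hypotheses of Lemma 5(3). For small $\nu$, that lemma gives $\|p-p_\xi-\nu^2\nabla\Phi\|\le(1-c_1\nu^2)\varrho$, with $c_1>0$ independent of $\nu$. Rectification is nonexpansive, so (13) yields
$$\dot\varrho\le-c_1\nu^2\varrho+C\nu\|w\|,\qquad\|\dot p\|\le m+C\nu^2\varrho+C\nu\|w\| .$$
Also $\dot m\le-m$ and $\frac d{dt}\|w\|\le-\|w\|+C\nu\|\dot p\|$. Thus $\omega=\|w\|+m$ satisfies $\omega(0)\le3\|\eta\|$ and, for a constant $C_2$ independent of $\nu$,
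$$\dot\varrho\le-c_1\nu^2\varrho+C_2\nu\omega,\qquad\dot\omega\le-\tfrac12\omega+C_2\nu^3\varrho .$$
For small $\nu$, the function $U=\varrho+4C_2\nu\omega$ obeys
$$\dot U\le-\tfrac12c_1\nu^2U,\qquad U(0)\le\tfrac54\|\eta\|. \tag{14}$$
In particular, $\varrho\le\frac52\sqrt N$ and $\omega(t)\le C(e^{-t/2}+\nu^3)\sqrt N$.

It remains to preserve the second hypothesis of Lemma 5(3). Let $s=|y-\xi|_{2N}$. Rectification is nonexpansive in this norm as well, so
$$\dot s\le-\nu^2s+\sqrt{2N}\,\bigl(3\kappa\nu^2\varrho+C\nu\omega\bigr).$$
Integration gives $s(t)\le s(0)+(11\kappa+C\nu)N$. Since $\kappa=\gamma/20$, this is less than $(1-2\gamma)N$ for small $\nu$. Both hypotheses therefore persist for all $t\ge0$.

We now fix $\nu$, small enough also for the same derivation of (14) near $x^\circ$ from Lemma 5(2). Since $\|x-x^*\|\le CU$, item 2 follows. The points of $\mathcal M$ and $x^\circ$ are attractors.

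*Equilibria.* The lifts of $\mathcal P$ are equilibria by Lemma 5(1). By (13),
$$\|w\|+\|p-[p-\nu^2\nabla\Phi(p)]_+\|\le C\|\dot x\| .$$
Lemma 5(4) then gives the bound in item 3, and shows that there are no other equilibria.

Consider the lift of $p_\xi^\dagger$. All entries of $p_\xi^\dagger$ are positive. No hidden input vanishes there, by Proposition 3 and because $k$ has no corner at $\frac12$. The vector field is therefore affine nearby. Its Jacobian is block triangular, with a symmetric block on the active neurons and $-I$ on the others. The spectrum is real, and it omits zero because the equilibrium is isolated.

For $h\ge0$, direct expansion gives
$$V(p,h)\ge\nu^2(\Phi(p)-l_0)+\tfrac12\|w\|^2, \tag{15}$$
with equality on lifts. For $a$ near $\frac12$, the lifts of $(a\xi,\Lambda(1-a))$ form a line segment in the active coordinates. Along it, $d^2V/da^2=-\nu^2\Delta<0$. Hence the active block has a positive eigenvalue, which completes item 3.

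*Global convergence.* By (15) and Lemma 5(1), $V$ is coercive on the orthant, so Lemma 1 applies. A trajectory that converges to an unstable equilibrium eventually lies in its stable affine subspace, which is a null set. The flow maps at negative integer times are Lipschitz. The initial states of all such trajectories therefore form a null set. ∎

**Remark:** Condition (12) allows noise on all neurons, including the hidden neurons and the gate. It also covers partial cues. Activate any $5\gamma N$ or more of the ones in item 1 at unit rate, and silence every other neuron. Then $|\eta|_{2N}\le(1-5\gamma+\sqrt2\gamma)N$ and $\|\eta\|\le(1+\gamma)\sqrt N$, so the network completes the memory.

### B. ROA limits for graph-based TLNs

The attractors of graph-based TLNs correspond to maximal cliques [18]. We show that a large ROA forces every outside vertex to be nonadjacent to a fixed fraction of the clique. We then count such cliques by short fingerprints, in the manner of [19]. A similar quasi-polynomial count for network communities appears in [20].

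**Theorem 2** (Graph-based capacity). *There is an absolute constant $C$ such that, for all parameters in Definition 2, all $\rho\in(0,1/\sqrt2]$ and all $n\ge\rho^{-2}$,*
$$\Bigl\lfloor\frac n{k_\rho}\Bigr\rfloor^{k_\rho}\le M_G(n,\rho)\le\exp\Bigl(\frac C{\rho^2}\ln^2(2n\rho^2)\Bigr),\qquad k_\rho=\Bigl\lfloor\frac1{2\rho^2}\Bigr\rfloor .$$

*Proof.* By scaling, take $\theta_0=1$. For a clique $\sigma$ of size $k$, put
$$x^\sigma=r_k\mathbf 1_\sigma,\qquad r_k=\frac1{(1-\epsilon)k+\epsilon}.$$
Its energy is $-kr_k/2$, which depends only on $k$. An outside vertex with $m$ non-neighbors in $\sigma$ receives the input $(\epsilon-m(\epsilon+\delta))r_k$. Thus $x^\sigma$ is an equilibrium exactly when $\sigma$ is maximal. It is then an attractor, because the outside inputs are negative and $(I-W)_{\sigma\sigma}=(1-\epsilon)\mathbf 1\mathbf 1^\top+\epsilon I$ is positive definite.

*Upper bound.* By Lemma 1, a point $x\ge0$ with $x\ne x^*$ and $V(x)\le V(x^*)$ lies outside the ROA of $x^*$. Suppose the support of an equilibrium contains nonadjacent vertices $i,j$. In the direction $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$, the first derivative of $V$ is zero and the second is $-2\delta$, so the equilibrium is not an attractor. Hence every attractor is $x^\sigma$ for a maximal clique $\sigma$.

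Let $x^\sigma$ belong to a $\rho$-robust set, with $|\sigma|=k$. Let $j\notin\sigma$ have $m\ge1$ non-neighbors in $\sigma$. We claim that
$$m\ge\alpha k,\qquad\alpha=\rho^2/6. \tag{16}$$
We may assume $m\le k/2$. Delete those $m$ vertices from $\sigma$ and add $j$. Extend the resulting clique until it is maximal or has size $k$. Call it $\sigma'$, and let $k'$ be its size.

Either $x^{\sigma'}$ is another equilibrium or it has the same energy as $x^\sigma$. In both cases it lies outside the ROA of $x^\sigma$. The two cliques differ in at most $2m$ vertices. Moreover $k'\ge k-m\ge m$ and $1\le r_{k'}/r_k\le k/k'$. Therefore
$$\rho\sqrt k\,r_k\le\|x^{\sigma'}-x^\sigma\|\le r_k\Bigl(\sqrt{2m}+\frac{k-k'}{\sqrt{k'}}\Bigr)\le(1+\sqrt2)\sqrt m\,r_k ,$$
which proves (16).

By (16) and averaging, for any nonempty set of outside vertices, some member of $\sigma$ is nonadjacent to at least a fraction $\alpha$ of them. Start with all outside vertices. Repeatedly select such a member and discard its non-neighbors. After $\lceil\alpha^{-1}[\ln(\alpha n)]_+\rceil$ steps, at most $1/\alpha$ outside vertices remain, and each further step discards at least one. The process thus ends within
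$$s=\alpha^{-1}\bigl([\ln(\alpha n)]_++2\bigr)$$
steps.

The selected members determine $\sigma$: it consists of the vertices that are equal or adjacent to each of them. The number of possible selections is at most $(en/s)^s\le(e\alpha n)^s$ if $s\le n$, and at most $2^s$ otherwise. This gives the upper bound.

*Lower bound.* Let $k=k_\rho$, and take a complete $k$-partite graph whose parts have size at least $\lfloor n/k\rfloor$. Its maximal cliques are the sets with one vertex in each part. For $i,j$ in the same part,
$$v_i-v_j=(1+\delta)(x_i-x_j). \tag{17}$$
The hyperplane $x_i=x_j$ is therefore invariant, and the sign of $x_i-x_j$ is preserved.

At an equilibrium, (17) shows that the active neurons of a part share a rate $u$. If there are $m\ge1$ of them, then
$$\bigl(\epsilon+(m-1)(\epsilon+\delta)\bigr)u=1-(1-\epsilon)\mathbf 1^\top x .$$
These equations determine the equilibrium from its support, so there are finitely many equilibria. The right side is positive, and it would be the input to any neuron of a silent part. Hence no part is silent. All entries of $I-W$ are positive, so $V$ is coercive on the orthant. By Lemma 1, every trajectory converges.

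Start within distance less than $r_k/\sqrt2$ of $x^\sigma$, where $\sigma$ is a maximal clique. Each $i\in\sigma$ then strictly leads its part at all times, so it is active in the limit. If another neuron $j$ of that part were active in the limit, (17) would eventually give $\frac d{dt}(x_i-x_j)=\delta(x_i-x_j)$, which contradicts convergence. The limit is therefore $x^\sigma$. Since $\|x^\sigma\|=\sqrt k\,r_k$, these attractors form a $1/\sqrt{2k}$-robust set, and $1/\sqrt{2k}\ge\rho$. ∎

For fixed $\rho$, the upper bound is $n^{O(\log n)}$. It also shows that a graph-based network can have $2^{\Omega(n)}$ robust attractors only when $\rho=O(n^{-1/2})$.

### C. The robustness threshold

**Theorem 3** (Sharp threshold). *For symmetric TLNs and each fixed $\rho>0$,*
$$M(n,\rho)=\begin{cases}2^{\Theta(n)},&\rho<1/\sqrt2,\\ n,&\rho=1/\sqrt2,\\ 1,&\rho>1/\sqrt2,\end{cases}$$
*where the first line holds as $n\to\infty$, with constants depending on $\rho$.*

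*Proof.* Proposition 1 gives the upper bounds and the last line. The middle line is trivial for $n=1$. For $n\ge2$, it follows from Theorem 2 with $k_\rho=1$.

For $\rho<1/\sqrt2$, choose $\gamma\in(0,1/5)$ with $(1-3\gamma)/(1+\gamma)\ge\sqrt2\rho$, and apply Theorem 1. By item 1, $R\le(1+\gamma)\sqrt N$. If $\|\eta\|<\rho R$, then $\|\eta\|\le2\sqrt N$ and
$$|\eta|_{2N}\le\sqrt{2N}\,\|\eta\|\le(1-3\gamma)N .$$
So (12) holds, and $\mathcal M$ is $\rho$-robust. ∎

## V. Conclusion

We showed that symmetric TLNs keep exponential capacity at every fixed relative radius below the packing limit $1/\sqrt2$, with retrieval at a rate independent of network size. Graph-based TLNs, including the chain, are limited to quasi-polynomial capacity at any fixed relative radius.

The construction is asymptotic. Its capacity exponent and convergence rate are positive but very small, and we have not estimated them. Three questions remain open: the best exponent as a function of $\rho$, the threshold for purely inhibitory networks without self-connections, and the logarithmic gap between the exponents in Theorem 2.
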